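\documentclass[letterpaper, 10pt, journal, twoside]{IEEEtran}

\usepackage{amsmath, amssymb, bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcounter{as}
\newenvironment{assum}
{\par\smallskip\noindent\refstepcounter{as}B\theas.~\itshape\ignorespaces}
{\par\smallskip}

\begin{document}

\title{A Short Consistency Analysis for\\ Nonlinear Vessel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, the consistency theorem of Ljungberg and Enqvist for instrumental variable estimation of second-order modulus models with two non-additive disturbances is revisited. Their setting of fixed signs, stationary independent measurement noise and zero-mean instruments is kept. Provided that sample averages converge and that the instrument--regressor matrix has full column rank, the limit of the estimator is obtained from a single Taylor expansion. This gives a necessary and sufficient condition for consistency. It holds, for example, when the unmeasured non-additive disturbance is independent of the current state, input, kinematic matrix and instruments. The original statement includes neither this condition nor the full rank condition, and it is false as printed. Two scalar examples show that neither can be omitted.
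\end{abstract}

\section{Introduction}
Models of ships and other vessels often describe drag and Coriolis forces by products of velocities and their absolute values, see for example \cite{fossen}. These are called second-order modulus models. Their parameters are difficult to estimate, because both measurement errors and environmental disturbances end up inside the nonlinear terms.

Related difficulties have been studied for other model classes. In \cite{hausman}, polynomial regression with a noisy regressor was treated with moments of the noise as nuisance parameters. In \cite{jun}, the even-order noise terms of a polynomial system were absorbed by extending the regression. Instrumental variable (IV) methods for regressions with random coefficients were analyzed in \cite{wooldridge,heckman}, where the dependence between coefficients and regressors is the central issue.

For second-order modulus models, Ljungberg and Enqvist proposed to combine an excitation offset with zero-mean instruments \cite{le2019,le2020}. In \cite{le2022}, they added nuisance parameters for the moments of an unmeasured non-additive disturbance. Their main result, Theorem~3.1, states that the resulting estimator is consistent, also when a second, measured disturbance is present. It is derived from their Theorem~2.1 for one disturbance. Together, the two proofs use four expansions and eight remainder functions.

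This work replaces those proofs, and that of Corollary~2.1 in \cite{le2022}, by one expansion. The cancellation mechanism is that of \cite{le2019,le2020,le2022}, and the random-coefficient viewpoint is familiar from \cite{wooldridge,heckman}. The simplification comes from collecting all measured signals in one vector, in which the whole predictor is a quadratic polynomial. The second disturbance then needs no separate treatment.

The printed statement of Theorem~3.1 is not proven here, since Section~\ref{sec:examples} shows that it is false. Instead, under the sign, noise and instrument conditions used in \cite{le2022}, convergence of sample averages and a rank condition, Theorem~\ref{thm} determines exactly when its conclusion is true. This covers the cases in which the steps of the original argument are valid.

\section{Problem formulation and preliminaries}
\begin{definition}
A second-order modulus function has the form $\bm{\Phi}^T(\bm{z})\bm{\theta}$, where every entry of $\bm{\Phi}(\bm{z})$ is $0$, $z_j$, $|z_j|$, $z_jz_\ell$ or $z_j|z_\ell|$ for some $j$ and $\ell$.
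\end{definition}

The system studied in \cite{le2022} contains two such functions,
\begin{align} \label{eq:system}
\bm{x}(k+1) &= \sum_{j=1}^2 \bm{\Phi}_j^T\big(\bm{x}(k)+\bm{R}(k)\bm{v}_j(k),\bm{u}(k)\big)\bm{\theta}_{0,j} \nonumber\\
&\quad + \bm{w}(k).
\end{align}
Here $\bm{x}$ is the state, $\bm{u}$ is a known input and $\bm{R}$ is a time-varying kinematic matrix. The disturbances $\bm{v}_1$ and $\bm{w}$ are stationary, whereas $\bm{v}_2$ need not be. The measurements are
\begin{align*}
\bm{y}=\bm{x}+\bm{e}, \quad \bm{Y}_R=\bm{R}+\bm{E}_R, \quad \bm{y}_{\text{aux}}=\bm{R}\bm{v}_2+\bm{e}_{\text{aux}}.
\end{align*}
The case of one disturbance is obtained by leaving out $\bm{\Phi}_2$ and $\bm{y}_{\text{aux}}$. Data come from experiments $i=1,\ldots,N_E$, each of length $N$. All signals have finite moments, limits of random quantities are taken in probability as $N\to\infty$, and $\bar{E}\{\cdot\}=\lim_N N^{-1}\sum_{k=1}^N E\{\cdot\}$. The labels A1--A17 refer to \cite{le2022}, and the assumptions used here are labelled B\ref{b:sign}--B\ref{b:avg}.

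\begin{assum} \label{b:sign}
Within each experiment, every component of $\bm{x}+\bm{R}\bm{v}_j$, $j=1,2$, that occurs inside a modulus keeps one known sign.
\end{assum}

\subsection{Augmented predictor}
Stack the true signals and their measurement errors as
\begin{align*}
\bm{s} &= \big(\bm{x},\ \bm{u},\ |\bm{u}|,\ \text{vec}\,\bm{R},\ \bm{R}\bm{v}_2\big), \\
\bm{\varepsilon} &= \big(\bm{e},\ 0,\ 0,\ \text{vec}\,\bm{E}_R,\ \bm{e}_{\text{aux}}\big),
\end{align*}
with $|\bm{u}|$ taken componentwise. Then $\bm{s}+\bm{\varepsilon}$ is observed.

Let $\bm{\Phi}_{j,i}$ be $\bm{\Phi}_j$ with each modulus of a state argument replaced by that argument times its sign in experiment $i$. Sorting terms by their degree in $\bm{v}_1$ gives
\begin{align*}
&\bm{\Phi}_{1,i}^T(\bm{x}+\bm{R}\bm{v}_1,\bm{u})\bm{\theta}_{0,1} = \bm{\Phi}_{1,i}^T(\bm{x},\bm{u})\bm{\theta}_{0,1} \\
&\qquad\qquad + \bm{\Phi}_{\rho,i}^T(\bm{x},\bm{u},\bm{R})\bm{\Omega}_\rho + \bm{\Phi}_{\lambda,i}^T(\bm{R})\bm{\Omega}_\lambda.
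\end{align*}
The vectors $\bm{\Omega}_\rho$ and $\bm{\Omega}_\lambda$ list the occurring products of an entry of $\bm{\theta}_{0,1}$ with one and two entries of $\bm{v}_1$, respectively. For instance, $\theta(x+Rv)^2=x^2\cdot\theta+2xR\cdot\theta v+R^2\cdot\theta v^2$. With
\begin{align*}
\bm{\Psi}_i(\bm{s})=\begin{bmatrix} \bm{\Phi}_{1,i}(\bm{x},\bm{u}) \\ \bm{\Phi}_{2,i}(\bm{x}+\bm{R}\bm{v}_2,\bm{u}) \\ \bm{\Phi}_{\rho,i}(\bm{x},\bm{u},\bm{R}) \\ \bm{\Phi}_{\lambda,i}(\bm{R}) \end{bmatrix}, \quad
\bm{\beta}_0(k)=\begin{bmatrix} \bm{\theta}_{0,1} \\ \bm{\theta}_{0,2} \\ \bm{\Omega}_\rho(k) \\ \bm{\Omega}_\lambda(k) \end{bmatrix},
\end{align*}
B\ref{b:sign} turns \eqref{eq:system} into a regression with random coefficients,
\begin{align} \label{eq:regression}
\bm{x}(k+1)=\bm{\Psi}_i^T(\bm{s}(k))\bm{\beta}_0(k)+\bm{w}(k).
\end{align}
For fixed $\bm{v}_1$, both $\bm{x}+\bm{R}\bm{v}_1$ and $\bm{x}+\bm{R}\bm{v}_2$ are linear in $\bm{s}$. Hence, \emph{every entry of $\bm{\Psi}_i$ is a polynomial of degree at most two in $\bm{s}$}. By stationarity, $\bar{\bm{\beta}}=E\{\bm{\beta}_0(k)\}$ does not depend on $k$.

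The predictor of $\bm{y}(k+1)$ in \cite[(11)]{le2022}, with the moduli removed as described there, is $\bm{\Psi}_i^T(\bm{s}(k)+\bm{\varepsilon}(k))\bm{\beta}$, where $\bm{\beta}=(\bm{\theta}_1,\bm{\theta}_2,\bm{\rho},\bm{\lambda})$ is free.

\subsection{The IV estimator}
Let $\bm{Z}_i(k)$ be the instrument matrix paired with $\bm{y}(k+1)$. Form $\bm{d}_N(\bm{\beta})$ and $\bm{H}_N$ by stacking, over the experiments, the blocks
\begin{align*}
&\frac1N\sum_{k=1}^N \bm{Z}_i(k)\big(\bm{y}(k+1)-\bm{\Psi}_i^T(\bm{s}(k)+\bm{\varepsilon}(k))\bm{\beta}\big), \\
&\frac1N\sum_{k=1}^N \bm{Z}_i(k)\bm{\Psi}_i^T(\bm{s}(k)+\bm{\varepsilon}(k)),
\end{align*}
respectively. The estimate $\hat{\bm{\beta}}_N$ of \cite[(12)]{le2022} minimizes $\|\bm{d}_N(\cdot)\|$. The function $\bm{d}_N$ is affine with linear part $-\bm{H}_N$. Thus, whenever $\bm{H}_N$ has full column rank,
\begin{align} \label{eq:ls}
\hat{\bm{\beta}}_N=\bm{\beta}+\bm{H}_N^+\bm{d}_N(\bm{\beta}) \quad \text{for every } \bm{\beta},
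\end{align}
where $\bm{M}^+=(\bm{M}^T\bm{M})^{-1}\bm{M}^T$. In each experiment, the following is assumed.

\begin{assum} \label{b:noise}
The noise $\bm{\varepsilon}(k)$ is stationary, has zero mean and is independent of $(\bm{s}(k),\bm{Z}_i(k))$.
\end{assum}

\begin{assum} \label{b:inst}
$\bar{E}\{\bm{Z}_i(k)\}=0$, and $\bm{Z}_i(k)$ is independent of $\bm{w}(k)$ and of $\bm{e}(k+1)$.
\end{assum}

\begin{assum} \label{b:avg}
The averages defining $\bm{d}_N(\bm{\beta})$ and $\bm{H}_N$ converge to the corresponding values of $\bar{E}$.
\end{assum}

The limit of $\bm{H}_N$ is denoted by $\bm{H}$.

\section{Consistency analysis}
\subsection{Assumptions and informativity discussion} \label{sec:printed}
Theorem~3.1 of \cite{le2022} asserts that the estimates of $\bm{\theta}_{0,1}$ and $\bm{\theta}_{0,2}$ are consistent under the following hypotheses.
\begin{itemize}
\item The structure is known, and the two functions share no term that involves only the input (A1, A14).
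\item The signals $\bm{e}$, $\bm{E}_R$, $\bm{e}_{\text{aux}}$, $\bm{w}$ and $\bm{v}_1$ are stationary with finite moments, the first three with zero mean (A2--A4, A13).
\item Componentwise, $|\bm{x}|$ exceeds constant bounds on $|\bm{R}\bm{v}_1|$ and $|\bm{e}+\bm{Y}_RE\{\bm{v}_1\}|$, and $|\bm{x}+\bm{R}\bm{v}_2|>|\bm{e}+\bm{e}_{\text{aux}}|$ (A5, A7, A17).
\item The input is independent of the disturbances, and $\bm{x}$ and $\bm{R}$ are independent of $\bm{e}$ and $\bm{E}_R$ (A6).
\item The instruments have finite moments, satisfy $\bar{E}\{\bm{Z}_i\}=0$ and are independent of $\bm{w}$ and the measurement noises (A9, A10, A16).
\item The parameters $(\bm{\theta}_1,\bm{\rho},\bm{\lambda})$ are identifiable and their columns in $\bm{H}$ are linearly independent (A8, A11). The columns of $\bm{\theta}_2$ are linearly independent in each experiment (A16).
\item $\bm{R}(k)\bm{v}_1(k)\neq\bm{R}(k)\bm{v}_2(k)$ and $\bm{v}_2(k)\neq\bm{v}_2(\ell)$ for almost all $k$ and $\ell$ (A15).
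\end{itemize}
Theorem~2.1 of \cite{le2022} is the same assertion for one disturbance, under A1--A11.

Assumptions B\ref{b:sign}--B\ref{b:avg} spell out how these hypotheses are used in \cite{le2022}. There, B\ref{b:sign} is taken as the consequence of A5, A7 and A17. Assumptions B\ref{b:noise} and B\ref{b:inst} state the joint independence by which expectations are factorized, including that of $\bm{e}_{\text{aux}}$ from the true signals (see also Remark~\ref{rem:groups}). Finally, B\ref{b:avg} is presupposed by the consistency criterion \cite[(4)]{le2022}. Full column rank of the whole of $\bm{H}$ is A11 when there is one disturbance, but it is an additional requirement when there are two.

\subsection{Main result}
\begin{theorem} \label{thm}
Assume B\ref{b:sign}--B\ref{b:avg}. For every fixed $\bm{\beta}$, $\bm{d}_N(\bm{\beta})$ converges to the vector $\bm{d}(\bm{\beta})$ with blocks
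\begin{align} \label{eq:d}
\bar{E}\big\{\bm{Z}_i(k)\bm{\Psi}_i^T(\bm{s}(k))\big(\bm{\beta}_0(k)-\bm{\beta}\big)\big\}.
\end{align}
If, moreover, $\bm{H}$ has full column rank, then
\begin{align} \label{eq:limit}
\hat{\bm{\beta}}_N\to\bm{\beta}+\bm{H}^+\bm{d}(\bm{\beta}).
\end{align}
In that case, the estimates of $\bm{\theta}_{0,1}$ and $\bm{\theta}_{0,2}$ are consistent if and only if the corresponding entries of $\bm{H}^+\bm{d}(\bar{\bm{\beta}})$ are zero.
\end{theorem}

\begin{IEEEproof}
Fix $i$ and $\bm{\beta}$, and let $\bm{q}(\bm{s})=\bm{\Psi}_i^T(\bm{s})\bm{\beta}$. Since $\bm{q}$ has degree at most two,
\begin{align*}
\bm{q}(\bm{s}+\bm{\varepsilon})=\bm{q}(\bm{s})+\bm{q}'(\bm{s})\bm{\varepsilon}+\bm{Q}(\bm{\varepsilon}),
\end{align*}
where $\bm{q}'$ is the Jacobian and $\bm{Q}$ is the homogeneous quadratic part of $\bm{q}$. By \eqref{eq:regression}, with the argument $k$ omitted,
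\begin{align*}
\bm{y}(k+1)-\bm{q}(\bm{s}+\bm{\varepsilon}) &= \bm{\Psi}_i^T(\bm{s})(\bm{\beta}_0-\bm{\beta})-\bm{q}'(\bm{s})\bm{\varepsilon} \\
&\quad+\big[\bm{w}+\bm{e}(k+1)-\bm{Q}(\bm{\varepsilon})\big].
\end{align*}
Multiply by $\bm{Z}_i$ and apply $\bar{E}$. The term $\bm{Z}_i\bm{q}'(\bm{s})\bm{\varepsilon}$ has zero mean by B\ref{b:noise}. Each term in the bracket is independent of $\bm{Z}_i$ and has a constant mean, so it is removed by $\bar{E}\{\bm{Z}_i\}=0$. Only \eqref{eq:d} remains, and B\ref{b:avg} gives the first claim. Since $\bm{M}\mapsto\bm{M}^+$ is defined and continuous near a matrix of full column rank, \eqref{eq:limit} follows from \eqref{eq:ls}. The last claim is the case $\bm{\beta}=\bar{\bm{\beta}}$.
\end{IEEEproof}

The consistency statements of \cite{le2022} now take the following form.

\begin{corollary} \label{cor}
Assume B\ref{b:sign}--B\ref{b:avg} and that $\bm{H}$ has full column rank.
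\begin{itemize}
\item[(a)] If there are $\bm{\rho}^*$ and $\bm{\lambda}^*$ such that, for all $i$,
\begin{align} \label{eq:solvable}
\bar{E}\big\{\bm{Z}_i\big[\bm{\Phi}_{\rho,i}^T(\bm{\Omega}_\rho-\bm{\rho}^*)+\bm{\Phi}_{\lambda,i}^T(\bm{\Omega}_\lambda-\bm{\lambda}^*)\big]\big\}=0,
\end{align}
then $\hat{\bm{\beta}}_N\to(\bm{\theta}_{0,1},\bm{\theta}_{0,2},\bm{\rho}^*,\bm{\lambda}^*)$.
\item[(b)] If $\bm{v}_1(k)$ is independent of $(\bm{x}(k),\bm{u}(k),\bm{R}(k),\bm{Z}_i(k))$ for all $i$ and $k$, then $\hat{\bm{\beta}}_N\to\bar{\bm{\beta}}$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
Equation \eqref{eq:solvable} says that $\bm{d}$ vanishes at the stated limit, so (a) follows from \eqref{eq:limit}. In (b), the expectations factorize and \eqref{eq:solvable} holds with $\bm{\rho}^*=E\{\bm{\Omega}_\rho\}$ and $\bm{\lambda}^*=E\{\bm{\Omega}_\lambda\}$.
\end{IEEEproof}

\begin{remark}
The argument in \cite{le2022} relies on two intermediate claims. The first is that equations (8) and (9) of that paper have solutions, which implies \eqref{eq:solvable}. These equations are overdetermined, so a rank condition gives uniqueness but not existence. The second is that $\bm{H}$ has full column rank. However, linearly independent regressors can have linearly dependent correlations with the instruments. Part (a) proves Theorems~2.1 and~3.1 of \cite{le2022} whenever both claims are true.
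\end{remark}

\begin{remark}
The independence in (b) is what \cite{le2022} draws from A6 and its additional assumption A12, that $\bm{v}_1$ is white and independent of the instruments and of past and present $\bm{w}$. Thus, (b) recovers Corollary~2.1 of \cite{le2022}. If $\bm{\Phi}_1$ contains no product of two state arguments, then $\bm{\Phi}_{\rho,i}$ does not involve $\bm{x}$. In that case $\bm{x}(k)$ can be dropped from (b), which allows coloured disturbances.
\end{remark}

\begin{remark} \label{rem:groups}
The expansion is additive in $\bm{q}$. It is therefore enough that B\ref{b:noise} holds separately for $(\bm{e},\bm{E}_R)$ relative to $(\bm{x},\bm{u},\bm{R},\bm{Z}_i)$ and for $\bm{e}+\bm{e}_{\text{aux}}$ relative to $(\bm{x}+\bm{R}\bm{v}_2,\bm{u},\bm{Z}_i)$. These are the groupings used in \cite{le2022}.
\end{remark}

\section{Analytical examples} \label{sec:examples}
The proofs above are complete without this section. Its purpose is to show that neither intermediate claim follows from the printed hypotheses, and that consistency can fail with either of them.

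\subsection{Model and experiment setup}
Consider one experiment with a scalar state, no measurement noise and $w=0$. Let $z_j=x+Rv_j$ and
\begin{align} \label{eq:example}
x(k+1)=\sum_{j=1}^2 a_jz_j(k)|z_j(k)|+bu(k),
\end{align}
where $b=1$, $a_1,a_2\le0$, $a_1+a_2=-1/100$ and $u=10+\xi$. The term $bu$ is assigned to the second function. The driving processes are mutually independent and defined for all integers $k$:
\begin{itemize}
\item $\xi$, $R$ and $v_2$ are i.i.d.\ and uniform on $\{-1,1\}$, $\{1,2,3\}$ and $[-1,1]$, respectively.
\item $v_1$ is a stationary Markov chain on $\{-1,1\}$ with $E\{v_1(k+1)\mid v_1(k)\}=\kappa v_1(k)$, where $\kappa\in\{0,1/2\}$.
\end{itemize}

If $x\in[7,11]$, then $z_j\in[4,14]$. The right-hand side of \eqref{eq:example} then lies in $[7,11]$, and its derivative in $x$ is at most $0.28$ in modulus. Iteration from the remote past therefore gives a stationary ergodic solution $x(k)\in[7,11]$, which is a function of the driving signals before time $k$. The ergodic theorem gives B\ref{b:avg} for all instruments used below.

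The regressors of $(a_1,b,\rho,\lambda)$ are $(x^2,u,2xR,R^2)$. Take the instruments
\begin{align*}
\bm{Z}(k)=\begin{bmatrix}\xi(k-1) & \xi(k) & g_1(R(k)) & g_2(R(k))\end{bmatrix}^T,
\end{align*}
where $g_1$ and $g_2$ have the values $(-\frac{15}{2},12,-\frac92)$ and $(\frac32,-3,\frac32)$ at $R=1,2,3$. These values are chosen so that $E\{g_j(R)R^\ell\}=\delta_{j\ell}$ for $\ell=0,1,2$.

Write $x(k)=h+\xi(k-1)$ and $m=E\{x\}=E\{h\}\ge7$. The variables $\xi(k-1)$, $\xi(k)$, $R(k)$, $v_2(k)$ and the pair $(h,v_1(k))$ are mutually independent. For these four instruments and regressors, this gives the invertible matrix
\begin{align} \label{eq:H}
\bm{H}_0=\begin{bmatrix} 2m&0&4&0\\ 0&1&0&0\\ 0&0&2m&0\\ 0&0&0&1\end{bmatrix}.
\end{align}
Since $x\ge7$, $|Rv_j|\le3$ and $E\{v_1\}=0$, the amplitude conditions of Section~\ref{sec:printed} hold. Also, A15 holds almost surely, because $R\ne0$ and $v_2$ is i.i.d.\ with a density. The column conditions, which imply A8, are checked in each case below. The remaining hypotheses, and B\ref{b:sign}--B\ref{b:inst}, hold by construction.

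\subsection{A coloured disturbance}
Let $\kappa=1/2$ and $a_1=-1/100$, and leave the $a_2$ term out of both system and model. Then $\bm{H}=\bm{H}_0$, so all printed hypotheses hold and $\bm{H}$ has full rank. Since $v_1^2=1$, the residual at $\bar{\bm{\beta}}=(a_1,1,0,a_1)$ is $2a_1xRv_1$. With $c=E\{x(k)v_1(k)\}$, it follows that $\bm{d}(\bar{\bm{\beta}})=(0,0,2a_1c,0)$, and \eqref{eq:limit} gives
\begin{align} \label{eq:bias}
\hat{a}_1\to a_1\left(1-\frac{2c}{m^2}\right).
\end{align}
By stationarity, the Markov property and \eqref{eq:example},
\begin{align*}
c=\tfrac12E\{x(k+1)v_1(k)\}=\tfrac{a_1}{2}\big(E\{x^2v_1\}+4m\big).
\end{align*}
Inserting $E\{x^2v_1\}=E\{(x-9)^2v_1\}+18c$ yields
\begin{align*}
(1-9a_1)c=\tfrac{a_1}{2}\big(4m+E\{(x-9)^2v_1\}\big).
\end{align*}
The last parenthesis is at least $28-4>0$. Hence $c<0$, and the limit in \eqref{eq:bias} differs from $a_1$. This contradicts Theorem~3.1 of \cite{le2022}, although the instruments are independent of every disturbance. Assigning $bu$ to the first function leaves the estimator unchanged, so Theorem~2.1 of \cite{le2022} fails as well.

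\subsection{White disturbances and a common term}
Now let $\kappa=0$ and $a_1=a_2=-1/200$. Append the regressor $z_2^2$ of $a_2$, and denote the vector of all five regressors by $\bm{\psi}$. Append also a fifth instrument $\zeta(k)$, which is i.i.d.\ standard Gaussian and independent of everything else. The independence in Corollary~\ref{cor}(b) holds, so $\bm{d}(\bar{\bm{\beta}})=0$.

Averaging $z_2^2$ over $v_2(k)$ gives $x^2+R^2/3$. The fifth column of $\bm{H}$ is therefore the first plus one third of the fourth. By \eqref{eq:H}, the columns of $(a_1,\rho,\lambda)$ are linearly independent, and so are those of $(b,a_2)$. All printed hypotheses thus hold, but $\bm{H}$ is singular.

Nevertheless, $\bm{H}_N$ is invertible with probability tending to one. Its first four rows converge to a matrix of rank four. Given all signals but $\zeta$, its last row is Gaussian with covariance $N^{-2}\sum_k\bm{\psi}\bm{\psi}^T$, which is eventually nonsingular because $E\{\bm{\psi}\bm{\psi}^T\}$ is positive definite. Indeed, the first four regressors are linearly independent by \eqref{eq:H}, and only the fifth varies with $v_2(k)$. Hence, with probability tending to one, $\hat{\bm{\beta}}_N$ solves all five IV equations exactly.

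Suppose that the estimates of $a_1$, $b$ and $a_2$ were consistent. In the third and fourth equations, the coefficient matrix of $(\rho,\lambda)$ tends to $\text{diag}(2m,1)$, so it would follow that $\hat{\bm{\beta}}_N\to\bar{\bm{\beta}}$. The fifth equation reads
\begin{align*}
\frac{1}{\sqrt N}\sum_{k=1}^N\zeta\cdot2a_1xRv_1=\Big(\frac{1}{\sqrt N}\sum_{k=1}^N\zeta\bm{\psi}^T\Big)(\hat{\bm{\beta}}_N-\bar{\bm{\beta}}).
\end{align*}
The first factor on the right has bounded second moments, so the right-hand side would tend to zero. Given all signals but $\zeta$, the left-hand side is Gaussian with standard deviation at least $14|a_1|$. This is a contradiction, so the estimator is not consistent.

The loss of rank is not specific to $\zeta$. The same column relation holds for any instruments such that $v_2(k)$ is independent of $(x(k),R(k),\bm{Z}(k))$. If $\zeta$ is instead replaced by the measured signal $v_2=y_{\text{aux}}/Y_R$, the last row of $\bm{H}$ becomes $(0,0,0,0,4m/3)$. Then $\bm{H}$ is invertible, and Corollary~\ref{cor}(b) gives consistency.

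\section{Conclusions}
Under B\ref{b:sign}--B\ref{b:avg} and a full rank condition, the limit of the IV estimator of \cite{le2022} has been found from one Taylor expansion, for one and two non-additive disturbances at once. In this setting, the only possible source of asymptotic bias is dependence between the unmeasured non-additive disturbance and the products of instruments and regressors. The examples show that the original hypotheses exclude neither this bias nor a loss of rank. A natural next step is to design instruments that remove the bias for coloured disturbances.

\end{document}
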